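# The Mean Value Expansion in GMM: Which Smooth Moment Functions Admit a Single Intermediate Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caner and Zhang (2009) study the GMM-Ridge and adaptive elastic net estimators by expanding a vector of nonlinear moments with the Jacobian evaluated at one intermediate point. This paper determines when such a point exists on every segment. Suppose that the parameter set is open and convex, of any dimension, and that the Jacobian locally has modulus of continuity $o(r^{1/2})$. Then exactly two types of maps qualify: those that are affine apart from one scalar function, and quadratic maps divided by a common affine function. The smoothness condition is sharp. The integral of Peano's curve has a $1/2$-Hölder derivative, obeys the vector mean value theorem, and is of neither type. Under the same condition, i.i.d. sample moments have the property in exactly three families of models. For a real analytic map of neither type, almost no segment contains the required point.

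## 1 Model

The parameter $\beta$ ranges over $B_p\subset\mathbb R^p$, and its true value $\beta_0$ solves the $q$ equations $Eg(X_i,\beta_0)=0$. Write $g_n(\beta)=\sum_{i=1}^n g(X_i,\beta)$, and let $\hat G_n(\beta)$ be the Jacobian of $g_n$. For a weight matrix $W_n$, the GMM-Ridge estimator is

$$\hat\beta_R=\arg\min_\beta\{g_n(\beta)'W_ng_n(\beta)+\lambda_2\|\beta\|_2^2\}.$$

Caner and Zhang (2009) build their risk bound for the adaptive elastic net on the representation

$$\hat\beta_R-\beta_0=-[\hat G_n(\hat\beta_R)'W_n\hat G_n(\bar\beta)+\lambda_2I_p]^{-1}[\hat G_n(\hat\beta_R)'W_ng_n(\beta_0)+\lambda_2\beta_0].\tag{1}$$

It comes from writing $g_n(\hat\beta_R)-g_n(\beta_0)=\hat G_n(\bar\beta)(\hat\beta_R-\beta_0)$, with one point $\bar\beta$ between $\beta_0$ and $\hat\beta_R$. They later use the same $\bar\beta$ for a second estimator and assert that no generality is lost. It is well known that such a point need not exist when $q\ge2$. We ask for which nonlinear systems it does exist.

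Let $h:B_p\to\mathbb R^q$ be a map, such as a population or sample moment function. A point $c$ of the closed segment $[a,b]$ is a *mean value* for $(a,b)$ if

$$h(b)-h(a)=Dh(c)(b-a).\tag{2}$$

The map has the *mean value property* if every pair in $B_p$ has a mean value. Two kinds of maps will appear.

- **Type I.** $h(\beta)=A(\beta)+\phi(\beta)w$, where $A$ is affine, $\phi$ is scalar and $w\in\mathbb R^q$.
- **Type II.** $h(\beta)=Q(\beta)/L(\beta)$, where the components of $Q$ are polynomials of degree at most two, and $L$ is a scalar affine function, possibly constant, that is positive on $B_p$.

**Assumptions**

1. $B_p$ is open and convex, and $h$ is continuously differentiable.
2. $\|Dh(a)-Dh(b)\|=o(\|a-b\|^{1/2})$ as $\|a-b\|\to0$, uniformly on compact subsets of $B_p$.

Assumption 2 holds if $h$ is twice continuously differentiable, or if its Jacobian is Hölder with an exponent above $1/2$. There is no restriction on $p$ or $q$.

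Earlier work on (2) gives counterexamples and substitutes. Feng, Wang, Han, Xia and Tu (2013) document its incorrect use in statistics. Newey and McFadden (1994) let the intermediate point vary by row, and McLeod (1965) uses a convex combination of $q$ values of the derivative. A separate literature characterizes scalar functions whose mean value has a prescribed location. Examples are Aczél (1985), Balogh, Ibrogimov and Mityagin (2016), and Ibragimov and Mukhammadiev (2021). Here the location is free, and the only requirement is that all equations share it. We know of no earlier classification for this problem.

Our proof passes through maps whose graphs over lines are plane curves. Segre (1921) studied surfaces that carry a two-parameter family of plane curves, and Petruschenko and Timorin (2016) classified sufficiently smooth maps from a plane into three-space that take lines to plane curves. Lemma 3 below belongs to this tradition, and we claim no novelty for its analytic case with $p=2$. The averaging argument in Lemma 2 follows the regularity method of Járai (2005).

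The first theorem is the classification.

**Theorem 1.** *Let Assumption 1 hold.*

*(i). Maps of Type I or Type II have the mean value property. For Type II one may take*

$$c=a+\frac{\sqrt{L(a)}}{\sqrt{L(a)}+\sqrt{L(b)}}\,(b-a).\tag{3}$$

*(ii). If Assumption 2 also holds, every map with the mean value property is of Type I or Type II.*

**Remarks.** Under Assumptions 1–2, suppose that two equations are linearly independent modulo affine functions. Then the mean value property forces the entire system to be rational.

Sharing one point between two estimators is much more restrictive. Suppose that for all $b,b^*$ some $c$ satisfies (2) for both $(\beta_0,b)$ and $(\beta_0,b^*)$. Taking $b^*=\beta_0+t(b-\beta_0)$ gives $h(b^*)-h(\beta_0)=t\{h(b)-h(\beta_0)\}$. Letting $t\to0$ shows that $h$ is affine.

Formula (1) can be repaired by replacing $\hat G_n(\bar\beta)$ with the average Jacobian over the segment. Our results therefore concern the expansion itself, and do not alone refute a limit theorem derived from it.

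The proof needs some notation. We write $u\wedge w$ for the array of $2\times2$ minors of $(u,w)$, which vanishes exactly when $u$ and $w$ are linearly dependent. A *chord* is the intersection $\{x+tv:t\in J\}$ of a line with $B_p$. On a chord put

$$\gamma(t)=h(x+tv),\qquad f(t)=Dh(x+tv)v,\qquad \mu(s,t)=\frac{\gamma(t)-\gamma(s)}{t-s}.$$

Call $h$ *planar* if on every chord $\gamma(t)=\gamma_0+t\gamma_1+\phi(t)w$, where $\phi$ is scalar and all terms may depend on the chord. Equivalently, any two second divided differences of $h$ along the same chord are linearly dependent. In the same way, $h$ is of Type I exactly when any two second divided differences, along any two chords, are linearly dependent. Finally define

$$\Psi(a,b)=[\{Dh(b)-Dh(a)\}(b-a)]\wedge[h(b)-h(a)-Dh(a)(b-a)].$$

**Proof of Theorem 1(i).** For a planar map, the scalar mean value theorem applied to $\phi$ gives (2). Type I maps are planar.

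Let $h=Q/L$. If $L$ is constant on a chord, then $\gamma$ is quadratic, so it has the planar form and the midpoint is a mean value. Otherwise polynomial division shows that, on the chord, $h$ is an affine map plus $w/L$. The mean value of $1/L$ solves $L(c)^2=L(a)L(b)$. Both cases agree with (3). **Q.E.D.**

Part (ii) takes three lemmas. The first passes from mean values to planarity.

**Lemma 1.** *Under Assumption 1, $\Psi\equiv0$ implies that $h$ is planar. Under Assumptions 1–2, the mean value property implies $\Psi\equiv0$.*

**Proof of Lemma 1.** Fix a chord. For $s\ne t$ the function $\mu$ is continuously differentiable, with

$$(t-s)\,\partial_s\mu=\mu-f(s),\qquad (t-s)\,\partial_t\mu=f(t)-\mu.\tag{4}$$

Hence the following are equivalent:

- $\Psi(x+sv,x+tv)\neq0$;
- the points $f(s)$, $f(t)$, $\mu(s,t)$ are not collinear;
- the derivative of $\mu$ at $(s,t)$ has rank two.

Suppose that $h$ has the mean value property, so that $\mu$ takes its values in $f(J)$. If its derivative has rank two somewhere, two of its coordinates $(\mu_j,\mu_k)$ form a local diffeomorphism. The plane curve $(f_j,f_k)$ then covers an open set. Under Assumption 2, however, a compact subinterval of $J$ splits into $N$ equal pieces whose images have diameter $o(N^{-1/2})$. The curve therefore has area zero. This contradiction proves the second statement.

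Now suppose that $\Psi\equiv0$. The vectors $(1,f(s))$, $(1,f(t))$ and $(1,\mu(s,t))$ are then linearly dependent. This says that the tangent lines to the graph $\{(t,\gamma(t))\}$ at $s$ and $t$ lie in one plane, so they meet in projective space.

Lines that meet pairwise either all lie in one plane or all pass through one point. Indeed, if two distinct lines meet at $P$ and span the plane $\Pi$, every other line contains $P$ or lies in $\Pi$. A line of $\Pi$ missing $P$ cannot meet a line through $P$ that leaves $\Pi$.

If the tangents lie in one plane, $f(J)$ lies in a line and $\gamma$ has the planar form. If they share a point at infinity, $f$ is constant. If they share a finite point $(t_0,P_0)$, then $f(t)=\{\gamma(t)-P_0\}/(t-t_0)$ for $t\neq t_0$, and this ratio has derivative zero. By continuity $f$ is again constant. **Q.E.D.**

The second lemma shows that planarity supplies its own smoothness.

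**Lemma 2.** *Under Assumption 1, a planar map that is not of Type I is infinitely differentiable.*

**Proof of Lemma 2.** For distinct nonzero $t_1,t_2,t_3$, let $\Delta(x,v)$ be the second divided difference of $t\mapsto h(x+tv)$ at these nodes. It is linearly dependent with the divided difference at $0,t_1,t_2$. Solving this relation for the term in $h(x)$ gives

$$h(x)\wedge\Delta(x,v)=\sum_{i<j}c_{ij}\,h(x+t_iv)\wedge h(x+t_jv),\tag{5}$$

where the constants $c_{ij}$ depend only on the nodes.

Fix $x_0$. As $v$ and the nodes vary, the vectors $\Delta(x_0,v)$ span at least two dimensions. Otherwise they lie in some $\mathbb Rw$, and $h$ is affine modulo $w$ on every chord through $x_0$. Then $h(x)-h(x_0)-Dh(x_0)(x-x_0)\in\mathbb Rw$ for all $x$, and $h$ is of Type I.

Choose two directions $v_1,v_2$, each with its own nodes, that give independent vectors. Integrate (5) over $v$ against a smooth probability density supported close to $v_k$. For $x$ near $x_0$ this yields

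$$h(x)\wedge D_k(x)=E_k(x),\qquad k=1,2.\tag{6}$$

Each $D_k$ is a sum of convolutions with smooth kernels, so it is smooth. If the supports are small, $D_1(x)$ and $D_2(x)$ are independent near $x_0$. The linear map $z\mapsto(z\wedge D_1,z\wedge D_2)$ is then injective. By (6), $h$ is as smooth near $x_0$ as $E_1$ and $E_2$ are.

The entries of $E_k$ are linear combinations of integrals

$$I(x)=\int\chi(v)\,\phi(x+sv)\,\psi(x+tv)\,dv,\qquad s,t\neq0,$$

where $\chi$ is smooth with compact support and $\phi,\psi$ are components of $h$. The substitution $u=x+sv$ removes $x$ from the argument of $\phi$. Thus $I\in C^r$ whenever $\phi$ is continuous and $\psi\in C^r$. By symmetry the same holds with their roles exchanged.

Suppose that $h\in C^r(B_p)$ with $r\ge1$, and differentiate $I$ once after this substitution. The result is a sum of integrals of the same form. Each has the factor $\phi\in C^r$ and a continuous second factor, either $\psi$ or one of its partial derivatives. Each is therefore $C^r$, and $I\in C^{r+1}$. Since $x_0$ was arbitrary, $h\in C^{r+1}(B_p)$. Induction completes the proof. **Q.E.D.**

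**Lemma 3.** *An infinitely differentiable planar map on an open convex set is of Type I or Type II.*

**Proof of Lemma 3.** Suppose that $h$ is not of Type I. Write

$$S_x(u,v)=D^2h(x)[u,v],\qquad S_x(v)=S_x(v,v),\qquad C_x(v)=D^3h(x)[v,v,v].$$

The *rank* of $S_x$ is the dimension of the span of its values. Planarity gives

$$C_x(v)\wedge S_x(v)=0\qquad\text{for all }x,v.\tag{7}$$

*Step 1: the rank is at least two on some ball $U$.* Otherwise it is at most one everywhere. On the open set $O=\{x:S_x\neq0\}$, the values of $S_x$ then span a line $\mathcal W(x)$ that varies continuously.

The pairs $(x,y)\in O\times O$ with $S_x(y-x)\ne0$ form an open dense set, because a nonzero polynomial cannot vanish on an open set. The same holds for the pairs with $S_y(y-x)\neq0$. For pairs in both sets, planarity on the chord through $x$ and $y$ gives $\mathcal W(x)=\mathcal W(y)$. So $\mathcal W$ is constant and $h$ is of Type I, a contradiction.

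*Step 2: at each $x\in U$ there is a linear form $\ell$ with*

$$C(v)=3\ell(v)S(v).\tag{8}$$

Write $S=\theta M$, where $\theta$ is the greatest common divisor of the components of $S$ in $\mathbb R[v]$. The rank is at least two, so $\theta$ is a constant or a linear form. The components of $M$ are coprime. Hence (7) and unique factorization give $C=\kappa M$ for a homogeneous polynomial $\kappa$. If $\theta$ is constant, this is (8).

Let $\theta$ be linear. Then $M$ is a linear map of rank at least two and $\kappa$ is quadratic. Take $v$ with $\theta(v)=0$, so that $S(v)=0$. Differentiating (7) with respect to $x$ in a direction $u$ gives

$$C(v)\wedge D^3h[u,v,v]=0.$$

Differentiating $C=\kappa M$ with respect to $v$ gives

$$3D^3h[u,v,v]=(D\kappa(v)u)\,Mv+\kappa(v)Mu.$$

Together these imply $\kappa(v)^2\,Mv\wedge Mu=0$ for all $u$, and so $\kappa(v)Mv=0$. Since its rank is at least two, $M$ does not vanish identically on the hyperplane $\{\theta=0\}$. Hence $\kappa$ does. Thus $\theta$ divides $\kappa$, and (8) follows.

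*Step 3: $h=Q/L$ on $U$.* The form $\ell$ solves an injective linear system with smooth coefficients, so it is smooth in $x$. Polarizing (8) gives

$$D^3h[u,v,v]=\ell(u)S(v)+2\ell(v)S(u,v).\tag{9}$$

We compute $D^4h[u,v,v,v]$ twice, by differentiating (8) in $x$ along $u$ and (9) in $x$ along $v$. Let $\partial_u\ell$ denote the derivative of $\ell$ in $x$ along $u$. Using (8) and (9) for the third derivatives that arise, the two results are

$$\{3(\partial_u\ell)(v)+3\ell(u)\ell(v)\}S(v)+6\ell(v)^2S(u,v)$$

and

$$\{(\partial_v\ell)(u)+5\ell(u)\ell(v)\}S(v)+\{2(\partial_v\ell)(v)+4\ell(v)^2\}S(u,v).$$

Put $P(u,v)=(\partial_u\ell)(v)-\ell(u)\ell(v)$. Equality of the two expressions reads

$$\{3P(u,v)-P(v,u)\}S(v)=2P(v,v)S(u,v).\tag{10}$$

Taking the wedge product with $S(v)$ gives $P(v,v)\,S(v)\wedge S(u,v)=0$. The polynomial $S(v)\wedge S(u,v)$ is not identically zero. If it were, the direction of $S(v)$ would be locally constant in $v$, and the rank would be one. Therefore $P(v,v)\equiv0$, and $P$ is antisymmetric. Now (10) becomes $4P(u,v)S(v)=0$, so $P=0$.

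In particular the differential form $\ell$ is closed, and $\ell=-d\log L$ for some positive function $L$ on $U$. Then $D^2L=-LP=0$, so $L$ is affine. By (8),

$$D^3(Lh)[v,v,v]=L\{C(v)-3\ell(v)S(v)\}=0.$$

Thus $Lh$ equals a polynomial map $Q$ of degree at most two on $U$.

*Step 4: the formula extends to $B_p$.* Put $\tilde h=Q/L$, and fix $x\in B_p$ with $L(x)\neq0$. Take $y\in U$ with $w=S_y(x-y)\ne0$. By planarity, $h$ is affine modulo $w$ on the chord through $x$ and $y$. On that line the rational map $\tilde h$ agrees with $h$ near $y$, so modulo $w$ it is the same affine map. Consequently

$$h(x)-\tilde h(x)\in\mathbb R\,S_y(x-y).\tag{11}$$

The vectors $S_y(x-y)$, $y\in U$, span at least two dimensions. To see this, suppose that they all lie in $\mathbb Rw_0$. Modulo $w_0$, the rational map $\tilde h$ is then affine on every line through $x$ that meets $U$. It therefore agrees on $U$ with its tangent map at $x$, modulo $w_0$. This contradicts Step 1.

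Applying (11) with two independent vectors gives $h(x)=\tilde h(x)$. By continuity $Lh=Q$ on $B_p$. If $L$ had a zero in $B_p$, then $Q$ would vanish on an open piece of the hyperplane $\{L=0\}$. Then $L$ would divide $Q$ and $h$ would be affine. So $L>0$ on $B_p$. **Q.E.D.**

**Proof of Theorem 1(ii).** By Lemma 1 the map is planar. If it is not of Type I, it is smooth by Lemma 2 and of Type II by Lemma 3. **Q.E.D.**

Assumption 2 was used only to keep the directional derivative from filling an open subset of a plane. Under Assumption 1 alone, every further map with the mean value property must therefore have a space-filling derivative along some chord. The next theorem shows that such maps exist.

**Theorem 2.** *Let $B_p=(0,1)^p$ and $2\le d\le q$. There is a continuously differentiable map $h:B_p\to\mathbb R^q$ with the mean value property such that*

*(i). $Dh$ is Hölder continuous with exponent $1/d$;*

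*(ii). along every chord parallel to the first axis, $\partial h/\partial\beta_1$ fills the interior of a $d$-dimensional cube.*

*In particular $h$ is of neither type. If $q\geq p$, the Jacobian can be taken to have full column rank everywhere.*

**Remarks.** The case $d=2$ shows that $o$ cannot be replaced by $O$ in Assumption 2. The case $d=q$ shows that continuous differentiability alone allows all $q$ equations to be independently nonlinear.

The curve below is that of Peano (1890). A space-filling curve that mapped every interval onto a convex set would give the mean value property at once; Pach and Rogers (1983) discuss that requirement. We need only that the image of each interval contains its own average.

**Proof of Theorem 2.** Write $y=(y^*,y_d)$ with $y^*\in\mathbb R^{d-1}$, and let $\mathbf 1$ denote a vector of ones. Define

$$T_0y=(y_d/3,\ y^*),\qquad T_1y=((1+y_d)/3,\ \mathbf 1-y^*),\qquad T_2y=((2+y_d)/3,\ y^*).$$

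The map $T_j$ sends $[0,1]^d$ onto the slab in which the first coordinate lies in $[j/3,(j+1)/3]$. Also $T_0\mathbf 1=T_10$ and $T_1\mathbf 1=T_20$, and any composition of $d$ of these maps is a similarity with ratio $1/3$. By the contraction principle there is a unique continuous curve $F$ from $0$ to $\mathbf 1$ with

$$F((j+t)/3)=T_jF(t),\qquad t\in[0,1],\quad j=0,1,2.\tag{12}$$

Its image is the cube, which is the unique nonempty compact set satisfying $K=\bigcup_jT_jK$. Triadic intervals of length $3^{-dk}$ map onto cubes of side $3^{-k}$, so $F$ is Hölder with exponent $1/d$.

Since $T_{2-j}(\mathbf 1-y)=\mathbf 1-T_jy$, uniqueness gives $F(1-t)=\mathbf 1-F(t)$. The average of $F$ over each third of $[0,1]$ is thus the center of the corresponding slab. With $\sigma(y^*,y_d)=(y^*,-y_d)$, the same symmetry gives

$$F((j-s)/3)=T_j\,\sigma F(s),\qquad s\in[0,1],\quad j=1,2.\tag{13}$$

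Let $M(s)$ be the average of $F$ over $[0,s]$. We first prove the following claim.

*For each $s\in(0,1]$ there is a box $K=\prod_i[0,k_i]\subset F([0,s])$ that contains $M(r)$ for all $0<r\le s$.*

For $s\ge1/3$, put $k=\lfloor3s\rfloor$ and $K=F([0,k/3])=[0,k/3]\times[0,1]^{d-1}$. If $r\le k/3$, then $M(r)\in K$ by convexity. If $k/3<r\le s$, then $k\in\{1,2\}$ and

$$\int_0^r(F_1-k/3)\le\int_0^{(k+1)/3}(F_1-k/3)=\frac{(k+1)(1-k)}{18}\le0,$$

so again $M(r)\in K$. For smaller $s$, use $F(t/3)=T_0F(t)$ repeatedly. The map $T_0$ is linear and preserves boxes of this form. This proves the claim.

We now show that the average of $F$ over any closed interval $I$ of positive length lies in $F(I)$. The statement is invariant under affine maps. By (12) we may rescale until $I$ is not contained in a single third. Two cases remain.

*Case 1: $I\supset[1/3,2/3]$.* Then $\int_I(F_1-1/3)\ge\int_0^{2/3}(F_1-1/3)=0$, and symmetrically $\int_I(F_1-2/3)\le0$. The average lies in the middle slab, which is $F([1/3,2/3])$.

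*Case 2: $I=[(j-s_1)/3,(j+s_2)/3]$ with $j\in\{1,2\}$ and $s_1,s_2\in(0,1]$.* By (12) and (13) the average is $T_j\nu$, where

$$\nu=\frac{s_1\,\sigma M(s_1)+s_2M(s_2)}{s_1+s_2}.$$

Suppose that $s_1\le s_2$, and let $K$ be the box of the claim for $s=s_2$. The first $d-1$ coordinates of $\nu$ are convex combinations of those of $M(s_1),M(s_2)\in K$. The last coordinate is $(s_1+s_2)^{-1}\int_{s_1}^{s_2}F_d$, which lies in $[0,M_d(s_2)]$. So $\nu\in K\subset F([0,s_2])$, and (12) gives $T_j\nu\in F(I)$. If $s_1>s_2$, the same argument gives $\sigma\nu\in F([0,s_1])$, and (13) gives $T_j\nu\in F(I)$.

Finally set $h(\beta)=(\int_0^{\beta_1}F(t)\,dt,\ 0_{q-d})$. If $a_1\ne b_1$, choose $c\in[a,b]$ so that $F(c_1)$ is the average of $F$ between $a_1$ and $b_1$. Then (2) holds. If $a_1=b_1$, both sides of (2) vanish.

Properties (i) and (ii) are those of $F$. By (ii) the map is not planar, so it is of neither type. Adding a large multiple of an injective linear map preserves (2) and gives full column rank. **Q.E.D.**

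In (1) the expansion is applied to a sum of random maps, and neither type is closed under addition. The following theorem lists the models in which the sum has the property.

**Theorem 3.** *Let the $X_i$ be i.i.d., let $g$ be measurable in $x$, and let every $g(x,\cdot)$ satisfy Assumptions 1–2. Fix $n\ge2$. Then $g_n$ has the mean value property almost surely if and only if one of the following holds almost surely, with $A(X,\cdot)$ affine and $\phi$ scalar.*

*(i). $g(X,\beta)=A(X,\beta)+\phi(X,\beta)\,w$ for a nonrandom vector $w$.*

*(ii). $g(X,\beta)=A(X,\beta)+\phi(\beta)\,w(X)$ for a nonrandom function $\phi$.*

*(iii). $g(X,\beta)=Q(X,\beta)/L(\beta)$, where $Q(X,\cdot)$ has degree at most two and $L$ is nonrandom, affine and positive on $B_p$.*

**Remarks.** Validity at one sample size $n\geq2$ thus implies validity at all sample sizes. Family (i) has a single nonlinear equation after a fixed linear change of moments. Family (ii) contains instrumental variables models in which one coefficient is a known function of the others. Family (iii) contains all systems that are quadratic in the parameters, such as the covariance restrictions of a factor model. In that family the intermediate point in (1) is given explicitly by (3).

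**Proof of Theorem 3.** Each family is closed under addition and consists of maps of Type I or Type II. Sufficiency follows from Theorem 1(i).

For necessity, give $C^1(B_p,\mathbb R^q)$ the topology of locally uniform convergence of maps and their derivatives. This space is separable and metrizable. Let $\mathcal S$ be the support of the law of $g(X,\cdot)$.

The planar maps form a closed set, defined by the equations $\Delta h\wedge\Delta^*h=0$. Here $\Delta,\Delta^*$ run over pairs of second divided differences along a common chord. By Lemma 1, $g_n$ is planar almost surely. Hence every sum of $n$ elements of $\mathcal S$ is planar.

Take $h_1,h_2\in\mathcal S$. Applying the equations to $nh_1$, $nh_2$ and $(n-1)h_1+h_2$ gives

$$\Delta h_1\wedge\Delta^*h_2+\Delta h_2\wedge\Delta^*h_1=0.$$

By bilinearity, every element of the linear span $\mathcal V$ of $\mathcal S$ is planar. Lemmas 2 and 3 need only Assumption 1, so every element of $\mathcal V$ is of Type I or Type II.

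Suppose first that all elements are of Type I. Modulo affine maps, $\mathcal V$ is then a linear space of tensors $\phi\otimes w$ of rank at most one. The sum of two nonzero such tensors has rank at most one only if they share a factor, up to scale.

If two elements have independent vectors $w$, they share $\phi$. Every other nonzero element has a vector independent of at least one of these two, so it shares $\phi$ too. This gives (ii). If no two elements have independent vectors, we have (i).

Suppose instead that some $h_0=Q_0/L_0$ in $\mathcal V$ is not of Type I, and take any $h\in\mathcal V$. Then $h_0$ has two linearly independent second divided differences, and this persists under small perturbations. For small $\varepsilon>0$, none of the maps $h_k=h_0+k\varepsilon h$, $k=0,1,2$, is of Type I. So $h_k=Q_k/L_k$.

Homogenize $Q_k$ and $L_k$ to forms of degrees two and one in $p+1$ variables. The identity $h_0-2h_1+h_2=0$ becomes

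$$Q_0L_1L_2-2Q_1L_0L_2+Q_2L_0L_1=0.$$

If some $L_k$ were proportional to neither of the others, it would divide $Q_k$, and $h_k$ would be affine. Hence all three are proportional. Then $L_0h=L_0(h_1-h_0)/\varepsilon$ is a polynomial map of degree at most two. This gives (iii). **Q.E.D.**

A proof of (1) needs a mean value on only one random segment. The last theorem shows that this weaker requirement usually fails as well.

**Theorem 4.**

*(i). Let $h$ be real analytic on an open convex set $B_p$, and of neither type. Then the pairs $(a,b)$ that have a mean value form a set of Lebesgue measure zero.*

*(ii). Let $p,q$ be fixed and let $\beta_0$ lie in the open convex set $B_p$. Suppose that, near $\beta_0$, $g_n$ is $C^3$ and the second and third derivatives of $g_n/n$ converge uniformly in probability to those of a $C^3$ map $m$. Put $S(v)=D^2m(\beta_0)[v,v]$ and $C(v)=D^3m(\beta_0)[v,v,v]$, and assume $S\not\equiv0$. If $\sqrt n(\hat\beta-\beta_0)\overset d\to\xi$ and $\xi$ has a density, then*

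$$\sqrt n\min_{c\in[\beta_0,\hat\beta]}\big\|g_n(\hat\beta)-g_n(\beta_0)-\hat G_n(c)(\hat\beta-\beta_0)\big\|\ \overset d\to\ \frac1{24}\,\operatorname{dist}\big(C(\xi),\,\mathbb R\,S(\xi)\big).\tag{14}$$

*If $C\wedge S\not\equiv0$, the probability that $g_n$ has a mean value for $(\beta_0,\hat\beta)$ tends to zero.*

**Remarks.** Consider exponential regression with an intercept and one binary regressor. Up to an invertible affine change of moments, $m(\beta)=(e^{\beta_1},e^{\beta_1+\beta_2})$. Then $C\wedge S$ is a nonzero multiple of $v_1^2v_2(v_1+v_2)^2$ at every $\beta_0$. So the point $\bar\beta$ fails to exist with probability tending to one, even in this model. On the scale of $g_n/n$, the smallest attainable error in (14) is of order $n^{-3/2}$.

A mean value for a system is a mean value for each subsystem. The last statement of (ii) therefore also applies when $p$ and $q$ diverge, provided that two equations involve a fixed set of coordinates and satisfy its hypotheses.

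**Proof of Theorem 4(i).** If $\Psi\equiv0$, Lemmas 1 and 3 show that $h$ is of Type I or Type II. So the analytic map $\Psi$ is nonzero almost everywhere on $B_p\times B_p$. Let $E$ be the Borel set of pairs that have a mean value and satisfy $\Psi\ne0$. It suffices to show that $E$ is null.

Fix $(x,v)$, and consider a point $(s,t)$ with $(x+sv,x+tv)\in E$. By (4), two coordinates $(\mu_j,\mu_k)$ form a diffeomorphism near $(s,t)$. The points of $E$ in that neighborhood are mapped into the curve $(f_j,f_k)(J)$, which has area zero. So these $(s,t)$ form a null set.

By Fubini's theorem there is a pair $s\ne t$ for which $\{(x,v):(x+sv,x+tv)\in E\}$ is null. The map $(x,v)\mapsto(x+sv,x+tv)$ is linear and invertible, so $E$ is null. **Q.E.D.**

**Proof of Theorem 4(ii).** Put $\xi_n=\sqrt n(\hat\beta-\beta_0)$ and $c=\beta_0+\theta(\hat\beta-\beta_0)$. Let $S_n(v)=n^{-1}D^2g_n(\beta_0)[v,v]$. By Taylor's formula with integral remainder, $\sqrt n$ times the vector inside the norm in (14) equals

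$$\sqrt n\,(\tfrac12-\theta)S_n(\xi_n)+(\tfrac16-\tfrac12\theta^2)C(\xi_n)+o_p(1),$$

uniformly in $\theta\in[0,1]$.

We have $(S_n(\xi_n),C(\xi_n))\overset d\to(S(\xi),C(\xi))$. Also $S(\xi)\ne0$ almost surely, because the zero set of a nonzero polynomial is null. Any minimizer therefore has $z=\sqrt n(\tfrac12-\theta)=O_p(1)$. Uniformly over bounded $z$, the displayed vector is $zS_n(\xi_n)+C(\xi_n)/24+o_p(1)$. Minimizing over $z$ and applying the continuous mapping theorem gives (14).

If $C\wedge S\not\equiv0$, the limit is positive almost surely. The probability that the minimum equals zero then tends to zero by the portmanteau theorem. **Q.E.D.**
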